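# Barrier and Penalty Trajectories under the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study barrier and penalty approximations of a parametric variational condition near a Karush–Kuhn–Tucker point. The constraints are $C^2$, and we assume neither convexity, nor the Mangasarian–Fromovitz condition, nor strict complementarity. We show that solutions of the logarithmic barrier and quadratic penalty equations obey a local Lipschitz estimate in the parameter and the right-hand sides, with one constant for all small positive weight vectors, if and only if the constant rank constraint qualification (CRCQ) and a coherent orientation condition hold. Under these two conditions the trajectory exists whenever the inequalities are locally strictly feasible. On feasible parameters it is Lipschitz in the square roots of the weights, and its derivatives converge almost everywhere to those of the exact solution. Finally, consider a program with $\ell$ inequality constraints, all active at the reference point, that satisfies the CRCQ and the strong second-order condition. From a well centered start, Newton's method in coordinates built from the constraints follows the final part of its central path with reduction factor $1-1/(200\sqrt\ell)$, however thin the feasible set is.

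**Keywords** Constant rank constraint qualification · barrier function · penalty function · central path · Lipschitz stability · sensitivity analysis

## 1 Introduction

We study the variational condition
$$0\in F(x,u)+N_{S(u)}(x),\qquad S(u)=\{x\in\mathbb R^n\mid f_i(x,u)\le 0,\ i\in I,\ \ f_i(x,u)=0,\ i\in J\}. \tag{1}$$
Here $u\in\mathbb R^m$ is a parameter, $N_{S(u)}$ is the normal cone, and the disjoint index sets $I$ and $J$ have $\ell\ge1$ elements in total. The map $F$ is $C^1$ and each $f_i$ is $C^2$ near a point $(\bar x,\bar u)$. Put
$$L(x,u,w)=F(x,u)+\sum_i w_i\nabla_xf_i(x,u),\qquad \Lambda=\{w\in\mathbb R^\ell\mid w_I\ge0,\ L(\bar x,\bar u,w)=0\}.$$
We assume throughout that $\Lambda\ne\emptyset$ and $f(\bar x,\bar u)=0$. Inactive constraints are discussed at the end of Section 5.

Barrier and penalty methods replace complementarity by another relation between the value of a constraint and its multiplier. We call a family $T$ of sets $T_i\subset\mathbb R^2$, $i\in I\cup J$, a *law*. Given $p=(u,b,q)$, we say that $x$ is a *solution for* $(T,p)$ if some $w$ satisfies
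$$L(x,u,w)=q,\qquad (f_i(x,u)-b_i,\,w_i)\in T_i,\quad i\in I\cup J. \tag{2}$$
The reference value of $p$ is $\bar p=(\bar u,0,0)$. The basic example, for a weight vector $\mu\in\mathbb R^\ell_+$, is
$$\begin{aligned}T_i(\mu)&=\{(t,w)\mid t\le0,\ w\ge0,\ -tw=\mu_i\},&& i\in I,\\ T_i(\mu)&=\{(t,w)\mid t=\mu_iw\},&& i\in J.\end{aligned} \tag{3}$$
For $\mu=0$, (2) is the Karush–Kuhn–Tucker (KKT) system of (1) with perturbed right-hand sides. If $F=\nabla_xf_0$, $b=0$, $q=0$ and all weights are positive, its solutions are the stationary points of
$$f_0(x,u)-\sum_{i\in I}\mu_i\log(-f_i(x,u))+\sum_{i\in J}\frac{f_i(x,u)^2}{2\mu_i}. \tag{4}$$
Unequal weights arise naturally. Every iterate of a primal-dual interior-point method, with slacks $s_i$ and multipliers $w_i$, solves (2) with $\mu_i=s_iw_i$ for $i\in I$ and with its residuals as $b$ and $q$.

Two conditions govern this system. The first is due to Janin [9].

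**Definition 1** The *constant rank constraint qualification* (CRCQ) holds if $(\bar x,\bar u)$ has a neighborhood on which, for every $K\subset I\cup J$, the rank of $\{\nabla_xf_i(x,u),\ i\in K\}$ does not vary.

For the second, let $a_i=\nabla_xf_i(\bar x,\bar u)$ and $E_K=\{d\mid\langle a_i,d\rangle=0,\ i\in K\}$. For a matrix $M$ and a subspace $E$, let $\det_EM=\det(Q^TMQ)$, where the columns of $Q$ form an orthonormal basis of $E$, and let $\det_{\{0\}}M=1$. A set $K\subset I\cup J$ *supports* $w$ if it contains $J$ and all $i$ with $w_i\neq0$. It is *supporting* if it supports some $w\in\Lambda$.

**Definition 2** The *coherent orientation condition* (COC) holds if the numbers $\det_{E_K}\nabla_xL(\bar x,\bar u,w)$, where $w\in\Lambda$ and $K$ supports $w$, all have the same nonzero sign.

This is a form of the strong coherent orientation condition of [11,13]. It follows from the *strong second-order sufficient condition* (SSOSC), which asks that the same matrices be positive definite on the same subspaces.

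The classical theory of (4) is due to Fiacco and McCormick [5,6]. Under linear independence of the active gradients, strict complementarity and second-order sufficiency, the minimizers form a smooth trajectory whose derivatives in $u$ converge to those of the exact solution. For a fixed problem, Jittorntrum and Osborne [10] studied the failure of strict complementarity, and Wright and Orban [26] replaced linear independence by the Mangasarian–Fromovitz constraint qualification (MFCQ). Ralph and Wright [19] treated monotone problems with dependent gradients under strict complementarity.

Bounds that are independent of the weights are known for linear constraints. They begin with the theorem of Dikin, Stewart and Todd on weighted least squares [4,22,23]; see [7,17] for convex quadratic programs. Rank conditions enter Wei's study [25] of how such bounds react to perturbations of the matrix.

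For the exact problem, the MFCQ and the SSOSC do not give Lipschitz solutions [21], but they do when the CRCQ is added [18]; see [13] for variational inequalities. Lu [11,12] dropped the MFCQ and showed that solutions are locally unique and selected from finitely many $C^1$ functions. Lipschitz continuity of the Euclidean projector is left open at the end of [12]. Related results are in [2] for moving polyhedra and in [15] for error bounds.

Our aim is to determine when stability holds for the whole family of approximate problems, with constants that do not deteriorate as the weights vanish. The difficulty is that without the MFCQ the feasible sets can be arbitrarily thin and the multipliers arbitrarily large. The term $\sum_iw_i\nabla^2_{xx}f_i$, which is absent for linear constraints, is then unbounded and may be indefinite.

Section 2 collects the tools. Section 3 proves, under the CRCQ and the COC, one Lipschitz estimate for a class of laws that includes barrier, penalty and augmented Lagrangian laws. Section 4 shows that both conditions are already necessary for the laws (3) with independently chosen weights. Under the same two conditions, Section 5 constructs the trajectory and Section 6 proves convergence of its derivatives. Section 7 gives a local path-following bound for inequality constrained programs under the CRCQ and the SSOSC.

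Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathrm{Id}$ is the identity matrix. A subscript $K$ selects the components in $K$. Inequalities, minima and square roots of vectors are taken componentwise. The letter $C$ denotes constants that depend only on the data and on the chosen neighborhoods.

## 2 Preliminaries

In this section the CRCQ holds, and $X$ and $U$ are sufficiently small open balls about $\bar x$ and $\bar u$. Let $\Pi_K(x,u)$ be the orthogonal projector onto the kernel of $\nabla_xf_K(x,u)$.

**Lemma 1** *Let $K\subset I\cup J$ and $(x,u)\in X\times U$.*

*(a) The map $\Pi_K$ is $C^1$. If $L(x,u,w)=0$ and $w_i=0$ for $i\notin K$, then*
$$\nabla_x(\Pi_KF)(x,u)=\Pi_K(x,u)\nabla_xL(x,u,w).$$

*(b) Suppose that $(x^k,u^k)\to(x,u)$ and $\sum_{i\in K}w_i^k\nabla_xf_i(x^k,u^k)\to v$, with $w^k_{K\cap I}\ge0$. Then $v=\sum_{i\in K}w_i\nabla_xf_i(x,u)$ for some $w$ with $w_{K\cap I}\ge0$.*

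*Proof* By the CRCQ, a fixed linearly independent subfamily of the gradients in $K$ spans all of them on $X\times U$. If $G$ has this subfamily as its rows, then $\Pi_K=\mathrm{Id}-G^T(GG^T)^{-1}G$, which is $C^1$. The identity $\Pi_KF=\Pi_KL(\cdot,\cdot,w)$ holds on $X\times U$. Differentiating it at a zero of $L(\cdot,\cdot,w)$ gives (a).

Part (b) is standard; compare [12, Lemma 3]. By Carathéodory's theorem we may assume that the gradients with $w_i^k\neq0$ are linearly independent. Along a subsequence their index set is fixed. By the CRCQ they remain independent at $(x,u)$, so the coefficients converge. □

We next use the constraints as coordinates, in the manner of [12, Lemma 1]. A *basis* is a maximal set $B\subset I\cup J$ for which $\{a_j,\ j\in B\}$ is linearly independent. Let $B(i)\subset B$ consist of the indices with nonzero coefficient in the expansion of $a_i$ in this family. Fix a matrix $A$ whose rows form a basis of $E_{I\cup J}$, and put
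$$\Phi_B(x,u)=(f_B(x,u),\,A(x-\bar x)).$$
By the inverse function theorem, $\Phi_B(\cdot,u)$ has a local inverse $h_B(\cdot,u)$, which is $C^2$ in both arguments and is defined on an open cube $Z$ about $0$. We choose $Z$, and then $X$ and $U$, so small that for each $B$ and $u\in U$ the set $h_B(Z,u)$ contains $X$ and lies in the region where the ranks are constant. Define
$$g_i(z,u)=f_i(h_B(z,u),u).$$
We may assume that $h_B$ and the $g_i$ have bounded first and second derivatives.

For $j\in B$ we have $g_j(z,u)=z_j$. By the CRCQ, $\nabla_xf_i$ lies everywhere in the span of the gradients indexed by $B(i)$. Thus $\partial g_i/\partial z_j=0$ for every coordinate $j\notin B(i)$, and
$$g_i(z,u)\ \text{depends only on } z_{B(i)} \text{ and } u. \tag{5}$$

Given numbers $\sigma_i$, scan the indices in nondecreasing order of $\sigma_i$, and keep $i$ if $a_i$ is not in the span of the vectors already kept. We call the result a *greedy basis* for $\sigma$. It satisfies
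$$\sigma_j\le\sigma_i\quad\text{for each } i \text{ and each } j\in B(i). \tag{6}$$
Ordering constraints by scale is a familiar device in linear programming [24]. Here it gives a mean value formula with a small relative error in every component.

**Lemma 2** *For all $x,\hat x\in X$ and $u\in U$ there exist $d\in C\,\mathbb B$ and numbers $\gamma_i\in[\frac12,\frac32]$ such that*
$$\langle\nabla_xf_i(x,u),d\rangle=\gamma_i\,(f_i(\hat x,u)-f_i(x,u)),\qquad i\in I\cup J.$$

*Proof* Let $\Delta_i=f_i(\hat x,u)-f_i(x,u)$, and let $B$ be a greedy basis for the numbers $|\Delta_i|$. Put $z=\Phi_B(x,u)$, $\hat z=\Phi_B(\hat x,u)$ and $d=\nabla_zh_B(z,u)(\hat z-z)$. Then $\langle\nabla_xf_i(x,u),d\rangle=\langle\nabla_zg_i(z,u),\hat z-z\rangle$. By Taylor's theorem, (5) and (6), this number differs from $\Delta_i$ by at most
$$C\sum_{j\in B(i)}\Delta_j^2\le C\ell\,\Delta_i^2.$$
The last quantity is at most $|\Delta_i|/2$ when $X$ is small. □

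**Lemma 3** *Assume the COC. Let $K$ support $w\in\Lambda$, let $M=\nabla_xL(\bar x,\bar u,w)$, and let $D_i\ge0$. Then $\det_{E_K}(M+\sum_iD_ia_ia_i^T)$ is nonzero and has the sign in Definition 2.*

*Proof* For any matrix $M'$ we have
$$\det\nolimits_{E_K}(M'+D_ia_ia_i^T)=\det\nolimits_{E_K}M'+D_i\|\Pi_K(\bar x,\bar u)a_i\|^2\det\nolimits_{E_{K\cup\{i\}}}M'.$$
This is clear if $\Pi_K(\bar x,\bar u)a_i=0$. Otherwise, use an orthonormal basis of $E_K$ whose first vector is parallel to $\Pi_K(\bar x,\bar u)a_i$, so that only the first diagonal entry changes. Since $K\cup\{i\}$ also supports $w$, the lemma follows for all $K$ at once by induction on the number of nonzero $D_i$. □

## 3 Lipschitz continuity

This section shows that one Lipschitz constant serves all laws whose slope is large compared with the multiplier. Put $\chi_i=0$ for $i\in I$ and $\chi_i=1$ for $i\in J$.

**Definition 3** Let $\epsilon>0$. A law $T$ is *$\epsilon$-stiff* if $T_i\subset\mathbb R\times\mathbb R_+$ for $i\in I$, and if for each $i$ and all $(t,w),(t',w')\in T_i$ with $t<t'$,
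$$(\chi_i+|w|+|w'|)(t'-t)\le\epsilon\,(w'-w). \tag{7}$$

For $i\in I$ this condition is unchanged when the multipliers are scaled by a positive number. When restricted to $|t|\le\delta$, each of the following relations satisfies it with $\epsilon=4\delta$.

1. The set $T_i(\mu)$ for $i\in I$ and any $\mu_i\ge0$. Indeed, $w'(t'-t)=|t|(w'-w)$.
2. The set $T_i(\mu)$ for $i\in J$ and $0\le\mu_i\le\delta$. The left side of (7) equals $(\mu_i+|t|+|t'|)(w'-w)$.
3. The augmented Lagrangian relations $w=\max\{0,\lambda+\rho t\}$ for $i\in I$ and $w=\lambda+\rho t$ for $i\in J$, when $1+|\lambda|\le\delta\rho$. Here $1+|w|+|w'|\le4\delta\rho$. The slope is $\rho$ unless $i\in I$ and $w=0$, and in that case we use $t'-t\le2\delta$.
4. The exponential relation $w=\lambda e^{\rho t}$ for $i\in I$, when $\lambda\ge0$ and $\delta\rho\ge1$. This follows from $\coth s\le1+1/s$ for $s>0$.

**Theorem 1** *Assume the CRCQ and the COC. There exist $\epsilon>0$ and $\kappa>0$ with the following property. If $T$ is any $\epsilon$-stiff law, if $p,p'\in\bar p+\epsilon\mathbb B$, and if $x,x'\in\bar x+\epsilon\mathbb B$ are solutions for $(T,p)$ and $(T,p')$, then*
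$$\|x-x'\|\le\kappa\|p-p'\|. \tag{8}$$

No bound on the multipliers is assumed. We derive the theorem from a statement about limits of difference quotients, which is used again in Section 6.

**Proposition 1** *Assume the CRCQ and the COC. Let $T^k$ be $\epsilon_k$-stiff, with $\epsilon_k\to0$. Let $x^k$ and $\tilde x^k$ be solutions for $(T^k,p^k)$ and $(T^k,\tilde p^k)$, where $(x^k,p^k)$ and $(\tilde x^k,\tilde p^k)$ tend to $(\bar x,\bar p)$. Suppose that for some $\rho_k>0$,*
$$(\tilde x^k-x^k)/\rho_k\to d,\qquad(\tilde p^k-p^k)/\rho_k\to(\dot u,\dot b,\dot q).$$
*If a vector $d^*$ satisfies*
$$\nabla f(\bar x,\bar u)(d^*,\dot u)=\dot b,\qquad\nabla(\Pi_KF)(\bar x,\bar u)(d^*,\dot u)=\Pi_K(\bar x,\bar u)\dot q \tag{9}$$
*for every supporting set $K$, then $d=d^*$.*

*Proof* Let $w^k$ and $\tilde w^k$ be multipliers for the two solutions. We write $\Delta$ for the value of a quantity at the second solution minus its value at the first. For any $C^1$ function $\omega$ of $(x,p)$, the quotient $\Delta\omega/\rho_k$ converges to the derivative of $\omega$ at $(\bar x,\bar p)$ in the direction $(d,\dot u,\dot b,\dot q)$. Put $e=d-d^*$ and $t_i=f_i(x,u)-b_i$. By (9),
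$$\Delta t_i/\rho_k\to\langle a_i,e\rangle. \tag{10}$$
Define $D_i^k=\Delta w_i/\Delta t_i$ if $\Delta t_i\ne0$, and $D_i^k=\infty$ otherwise. Stiffness gives
$$\chi_i+|w_i^k|+|\tilde w_i^k|\le\epsilon_kD_i^k. \tag{11}$$
Pass to a subsequence along which $D_i^k\to D_i\in[0,\infty]$ for each $i$, and let $K=\{i\mid D_i=\infty\}$. By (11), $K$ contains $J$, and $w_i^k\to0$ for $i\notin K$. Hence
$$\sum_{i\in K}w_i^k\nabla_xf_i(x^k,u^k)\to-F(\bar x,\bar u),$$
and by Lemma 1(b) the set $K$ supports some $\bar w\in\Lambda$.

We first show that $e\in E_K$. Let $R=\{i\mid\langle a_i,e\rangle=0\}$ and $\xi(x,u)=\Pi_R(x,u)e$, so that $\xi(\bar x,\bar u)=e$. The functions $\omega_0=\langle F-q,\xi\rangle$ and $\omega_i=\langle\nabla_xf_i,\xi\rangle$ are $C^1$, and $\omega_i$ vanishes identically for $i\in R$. Both solutions therefore satisfy $\omega_0+\sum_{i\notin R}w_i\omega_i=0$. Subtracting the two equations, we obtain for large $k$
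$$\sum_{i\notin R}\Big[D_i^k\,\frac{\Delta t_i}{\rho_k}\,\omega_i(\tilde x^k,\tilde u^k)+w_i^k\,\frac{\Delta\omega_i}{\rho_k}\Big]=-\frac{\Delta\omega_0}{\rho_k}.$$
The $D_i^k$ in this sum are finite by (10). In view of (10) and (11), the equation has the form
$$\sum_{i\notin R}D_i^k\big(\langle a_i,e\rangle^2+o(1)\big)=O(1).$$
So $D_i^k$ is bounded for each $i\notin R$. Thus $K\subset R$, which means that $e\in E_K$.

Next, both solutions satisfy $\Pi_K(F-q)+\sum_{i\notin K}w_i\Pi_K\nabla_xf_i=0$. Subtract, divide by $\rho_k$ and pass to the limit. Since $w_i^k\to0$ for $i\notin K$, we get at $(\bar x,\bar u)$
$$\nabla(\Pi_KF)(d,\dot u)-\Pi_K\dot q+\sum_{i\notin K}D_i\langle a_i,e\rangle\Pi_Ka_i=0.$$
By (9) and Lemma 1(a), this becomes
$$\Pi_K\Big(\nabla_xL(\bar x,\bar u,\bar w)+\sum_{i\notin K}D_ia_ia_i^T\Big)e=0.$$
Since $e\in E_K$, Lemma 3 gives $e=0$. □

*Proof (of Theorem 1)* Suppose that the assertion fails for $\epsilon=1/k$ and $\kappa=k$, for every $k$. We obtain solutions as in Proposition 1 with $\rho_k=\|\tilde x^k-x^k\|>k\|\tilde p^k-p^k\|$. Along a subsequence, $d$ exists and is a unit vector, while $(\dot u,\dot b,\dot q)=0$. But $d^*=0$ satisfies (9), so $d=0$, a contradiction. □

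Stiffness cannot be replaced by monotonicity. Take $F(x)=x$ on $\mathbb R$, with the inequalities $f_1(x)=x\le0$ and $f_2(x)=-x-x^2\le0$. The CRCQ and the COC hold at $0$. Yet for the monotone law $T_1=T_2=\mathbb R\times\{\frac12\}$, every $x$ is a solution for $(T,\bar p)$.

## 4 Necessity of the CRCQ

We now prove the converse of Theorem 1. For a diagonal matrix $D$ with entries $D_i$, define
$$W=\nabla_xL(x,u,w)+\nabla_xf(x,u)^TD\,\nabla_xf(x,u).$$
With $D_i=w_i/s_i$ for $i\in I$ and $D_i=1/\mu_i$ for $i\in J$, this is the condensed Newton matrix of a primal-dual method.

**Theorem 2** *The following are equivalent.*

*(a) The CRCQ and the COC hold.*

*(b) There exist $\delta,\kappa>0$ such that (8) holds whenever $\mu\in(0,\delta]^\ell$, $p,p'\in\bar p+\delta\mathbb B$, and $x,x'\in\bar x+\delta\mathbb B$ are solutions for $(T(\mu),p)$ and $(T(\mu),p')$.*

*(c) There exist $\eta,\kappa>0$ such that, whenever $\|(x,u)-(\bar x,\bar u)\|<\eta$ and*
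$$w_I>0,\qquad\|L(x,u,w)\|<\eta,\qquad\chi_i+|w_i|+w_i^2<\eta D_i\quad\text{for all }i, \tag{12}$$
*the matrix $W$ is nonsingular, with $\|W^{-1}\|\le\kappa$ and $\|W^{-1}\nabla_xf(x,u)^TD\|\le\kappa$.*

For $i\in I$ and $D_i=w_i/s_i$, the last inequality in (12) reads $s_i+s_iw_i<\eta$. Thus (c) requires neither centrality nor bounded multipliers. It is a nonlinear counterpart of the Dikin–Stewart–Todd bound.

*Proof* (a)⇒(b). The values $f_i(x,u)-b_i$ are small near $(\bar x,\bar p)$. So (b) follows from Theorem 1 and the first two examples preceding it.

(b)⇒(c). Given $(x,u,w,D)$ as in (c), put
$$t_i=-w_i/D_i,\ \ \mu_i=w_i^2/D_i\quad(i\in I),\qquad t_i=w_i/D_i,\ \ \mu_i=1/D_i\quad(i\in J).$$
Let $b=f(x,u)-t$ and $q=L(x,u,w)$. Then $x$ is a solution for $(T(\mu),p)$. If $\eta$ is small, then $\mu$, $x$ and $p$ lie in the interior of the ranges in (b).

Near $(t_i,w_i)$, the set $T_i(\mu)$ is the graph of a smooth function with slope $D_i$ at $t_i$. Keep $u$ and $\mu$ fixed, move $(x,b)$ in a direction $(d,\dot b)$, and let (2) determine $w$ and $q$. In the limit, (8) gives
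$$\|d\|\le\kappa\,\|(\dot b,\ Wd-\nabla_xf^TD\dot b)\|.$$
Taking $\dot b=0$ gives nonsingularity and the first bound. Taking $d=W^{-1}\nabla_xf^TD\dot b$ gives the second.

(c)⇒(a). Let $D^K$ be the diagonal matrix with ones in the positions $K$ and zeros elsewhere. Since $\Lambda\ne\emptyset$, we can fix $w$ and $D^0$ that satisfy (12) for all $(x,u)$ in an open ball $V$ about $(\bar x,\bar u)$ of radius less than $\eta$.

Suppose that $G=\nabla_xf_K(x,u)$ has full row rank at some $(x,u)\in V$. For $\tau>0$, the matrix $D=D^0+\tau D^K$ also satisfies (12), and it yields $W=W^0+\tau G^TG$, where $W^0$ corresponds to $D^0$. Given $c\in\mathbb R^{|K|}$, put $\dot b_i=\tau c_i/D_i$ for $i\in K$ and $\dot b_i=0$ otherwise. The vector $d_\tau=W^{-1}\nabla_xf^TD\dot b$ satisfies
$$\|d_\tau\|\le\kappa\|c\|,\qquad\tau^{-1}W^0d_\tau+G^T(Gd_\tau-c)=0.$$
A cluster point $d$ as $\tau\to\infty$ satisfies $Gd=c$ and $\|d\|\le\kappa\|c\|$. Hence $\|G^Tc\|\ge\|c\|/\kappa$ for all $c$. It follows that the set of points at which $\nabla_xf_K$ has full row rank is both open and closed in $V$. So the same subfamilies are independent at all points of $V$, and the CRCQ holds.

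Now take $(x,u)=(\bar x,\bar u)$. The pairs $(w,D)$ satisfying (12) form a convex set, so $\det W$ has one sign on it. Let $K$ support $\bar w\in\Lambda$, and let $\tau$ be large. The pair $(\bar w,\tau D^K)$ lies in the closure of this convex set: add $\lambda$ to each $\bar w_i$ with $i\in I$, add $\sqrt\lambda$ to each diagonal entry, and let $\lambda\downarrow0$. The corresponding matrix $W_\tau$ therefore satisfies $\|W_\tau^{-1}\|\le\kappa$, and its determinant has the same sign.

In an orthonormal basis adapted to $E_K\oplus E_K^\perp$,
$$W_\tau=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}+\tau Q\end{bmatrix},$$
where $M=\nabla_xL(\bar x,\bar u,\bar w)$ and $Q$ is positive definite. The Schur complement of the lower right block tends to $M_{11}$. Its inverse is a block of $W_\tau^{-1}$ and so is bounded. Thus $M_{11}$ is nonsingular, and $\det M_{11}$ has the sign of $\det W_\tau$ for large $\tau$. This proves the COC. □

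The proof of necessity uses weights of different orders of magnitude, and (b) is strictly stronger than Lipschitz stability of the exact solution. For example, minimize $x_1+\frac12\|x\|^2$ on $\mathbb R^2$ subject to
$$-x_1\le0,\qquad-x_2\le0,\qquad x_1^2-x_2\le0.$$
This convex program satisfies the MFCQ and the SSOSC at the origin. Its perturbed solution $(-b_1,\ \max\{q_2,-b_2,b_1^2-b_3\})$ is locally Lipschitz. The last two constraints violate the CRCQ, so (b) fails.

## 5 The barrier trajectory

Theorem 1 says nothing about existence. We show here that local feasibility is the only obstruction, and we estimate the dependence on the weights.

Assume the CRCQ and the COC. Take $\epsilon$ and $\kappa$ from Theorem 1, put $\delta=\epsilon/4$, and fix $\bar w\in\Lambda$. Choose open balls $X$ about $\bar x$ and $P_0$ about $\bar p$, of radii less than $\epsilon$, such that Section 2 applies and $|f_i(x,u)-b_i|\le\delta$ on $X\times P_0$.

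Let $(x,w)$ satisfy (2) with $(x,p)\in X\times P_0$, and let $\hat x\in X$. Taking the inner product of the first equation of (2) with the vector $d$ of Lemma 2, we get
$$\sum_i\gamma_iw_i\,(f_i(x,u)-f_i(\hat x,u))=\langle F(x,u)-q,d\rangle\le C,\qquad\gamma_i\in[\tfrac12,\tfrac32]. \tag{13}$$
This inequality takes over the role that convexity usually has in bounding multipliers.

**Proposition 2** *Assume the CRCQ and the COC. There exist $\eta>0$ and an open neighborhood $P$ of $\bar p$, with closure in $P_0$, such that the following holds. Let $T$ be $\epsilon$-stiff, with $\operatorname{dist}((0,\bar w_i),T_i)<\eta$ for each $i$, and let $I'\subset I$. Suppose that each $T_i$ is the graph of a continuous function $\theta_i$, defined on $[-\delta,\delta]$ if $i\notin I'$, and defined on $[-\delta,0)$ with limit $+\infty$ at $0$ if $i\in I'$.*

*Then for $p\in P$ there is a solution in $X$ for $(T,p)$ if and only if some $\hat x\in X$ satisfies $f_{I'}(\hat x,u)<b_{I'}$. The solution is unique, and lies in a compact subset of $X$ that is independent of $T$ and $p$.*

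*Proof* Take $P=U'\times(-\beta,\beta)^\ell\times\{q\mid\|q\|<\beta\}$, where $U'$ is an open ball about $\bar u$ on which $|f_i(\bar x,u)|<\beta/2$ for all $i$. Choose $\beta$ and $U'$ so small that the closure of $P$ lies in $P_0$ and $\kappa\operatorname{diam}P$ is less than the radius of $X$.

Let $P'$ be the set of $p\in P$ for which $\hat x$ exists. Increasing $b_{I'}$ joins each point of $P'$, within $P'$, to the convex set $\{p\in P\mid b_i\ge\beta/2,\ i\in I'\}\subset P'$. So $P'$ is connected. Let $P''$ be the set of $p\in P$ that have a solution in $X$. Clearly $P''\subset P'$. We show that $P''$ is nonempty, open, and closed in $P'$.

Choose $(t_i^0,w_i^0)\in T_i$ within distance $\eta$ of $(0,\bar w_i)$. Then $\bar x$ is a solution for the parameter $(\bar u,-t^0,L(\bar x,\bar u,w^0))$, which lies in $P$ if $\eta$ is small. So $P''\neq\emptyset$. By (8), solutions in $X$ with parameters in $P$ are unique and lie within $\kappa\operatorname{diam}P$ of $\bar x$.

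The map
$$(x,u,b)\mapsto\big(u,\ b,\ L(x,u,\theta(f(x,u)-b))\big)$$
is continuous on the open subset of $X\times U'\times(-\beta,\beta)^\ell$ where $f_{I'}(x,u)<b_{I'}$. By (8) it is injective on the preimage of $P$, and it maps this preimage onto $P''$. By invariance of domain, $P''$ is open.

Finally, let $p^k\in P''$ tend to $p\in P'$, with solutions $x^k\to x\in X$, and let $\hat x$ be a point associated with $p$. Put $R=\{i\in I'\mid f_i(x,u)=b_i\}$. The multipliers with $i\notin R$ converge. For $i\in R$ we have $w_i^k\to\infty$ and
$$f_i(x^k,u^k)-f_i(\hat x,u^k)\to b_i-f_i(\hat x,u)>0.$$
So (13) forces $R=\emptyset$, and $x$ is a solution for $(T,p)$. □

We return to the laws (3), now allowing zero weights. Call a pair $(p,\mu)$ *feasible* if some $\hat x\in X$ satisfies
$$f_J(\hat x,u)=b_J,\qquad f_I(\hat x,u)\le b_I,\qquad f_i(\hat x,u)<b_i\ \text{ for each } i\in I\text{ with }\mu_i>0. \tag{14}$$

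**Theorem 3** *Assume the CRCQ and the COC. There exist $\bar\mu,\kappa'>0$ such that for $p\in P$ and $\mu\in[0,\bar\mu]^\ell$ there is at most one solution $x(p,\mu)\in X$ for $(T(\mu),p)$, and the following hold in this range.*

*(a) If $\mu>0$, then $x(p,\mu)$ exists if and only if $f_I(\hat x,u)<b_I$ for some $\hat x\in X$. It is then a $C^1$ function of $p$, and $\|\nabla_px(p,\mu)\|\le\kappa$.*

*(b) The solution exists for every feasible pair, and any two feasible pairs satisfy*
$$\|x(p,\mu)-x(p',\mu')\|\le\kappa\|p-p'\|+\kappa'\big\|\sqrt\mu-\sqrt{\mu'}\big\|. \tag{15}$$

*Proof* For $\bar\mu\le\delta$, the restriction of $T(\mu)$ to $|t|\le\delta$ is $\epsilon$-stiff, so (8) gives uniqueness. If $(t,w)\in T_i(0)$, then
$$(t-\lambda,w+\lambda)\in T_i(\mu)\ \text{ for some }\lambda\in[0,\sqrt{\mu_i}]\quad(i\in I),\qquad(\mu_iw,w)\in T_i(\mu)\quad(i\in J). \tag{16}$$
Hence Proposition 2 applies with $I'=I$ when $\mu>0$ and $\bar\mu$ is small. For such $\mu$, (2) expresses $q$ as a $C^1$ function of $(x,u,b)$. By (8) its derivative in $x$ is nonsingular. The implicit function theorem and (8) now give (a).

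For (b), let $(p,\mu)$ be feasible and put $\hat s_i=b_i-f_i(\hat x,u)$. At any solution, the product $w_i(f_i(x,u)-f_i(\hat x,u))$ equals $w_i\hat s_i-\mu_i$ for $i\in I$ and $\mu_iw_i^2$ for $i\in J$. So (13) yields
$$\sum_{i\in I}w_i\hat s_i+\sum_{i\in J}\mu_iw_i^2\le C. \tag{17}$$

To prove existence, replace each zero weight by $1/k$, and increase $b_i$ by $1/k$ for each $i\in I$ with $\mu_i=0$. The new pair is feasible with the same $\hat x$. For large $k$ it has a solution $(x^k,w^k)$ by (a), and along a subsequence $x^k\to x\in X$.

By (17), $w_i^k$ is bounded whenever $\mu_i>0$, and we may assume that it converges. Also by (17), $f_i(x,u)=b_i$ for each $i\in J$ with $\mu_i=0$. If $i\in I$, $\mu_i=0$ and $f_i(x,u)<b_i$, then $w_i^k\to0$. The remaining indices form the set $K=\{i\mid\mu_i=0,\ f_i(x,u)=b_i\}$. By (2) the sum $\sum_{i\in K}w_i^k\nabla_xf_i(x^k,u)$ converges, so Lemma 1(b) supplies multipliers for these indices. Thus $x$ is a solution for $(T(\mu),p)$.

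To prove (15), let $\nu=\min\{\mu,\mu'\}$. We move the points $(t_i,w_i)$ belonging to $x(p,\mu)$ onto $T_i(\nu)$. For $i\in I$, put $s=-t_i$ and choose $\lambda\in[0,\min\{s,w_i\}]$ with $(s-\lambda)(w_i-\lambda)=\nu_i$. Since $s+w_i\ge2\sqrt{\mu_i}$, we have $\nu_i\le(\sqrt{\mu_i}-\lambda)^2$. Hence $\lambda\le\sqrt{\mu_i}-\sqrt{\nu_i}$, and we take the point $(t_i+\lambda,w_i-\lambda)$. For $i\in J$ we take $(\nu_iw_i,w_i)$. By (17) this changes $t_i$ by at most
$$2(\sqrt{\mu_i}-\sqrt{\nu_i})\sqrt{\mu_i}\,|w_i|\le C(\sqrt{\mu_i}-\sqrt{\nu_i}).$$

Absorbing these changes into $b$ and $q$, we find that $x(p,\mu)$ is a solution for $(T(\nu),\tilde p)$ with $\|\tilde p-p\|\le C\|\sqrt\mu-\sqrt{\mu'}\|$. For small $\bar\mu$ we have $\tilde p\in P_0$. The same construction applies to $x(p',\mu')$, and (8) for the law $T(\nu)$ gives (15). □

We note two special cases and one extension.

First, take $F(x,u)=x-\bar x$ and $\mu=0$. Then $0\in\Lambda$, and by Lemma 1(a) the CRCQ implies that every determinant in Definition 2 equals one. By [12, Lemma 5], the solution for $b=0$ and $q=z-\bar x$ is locally the projection of $z$ onto $S(u)$. So (15) contains the Lipschitz continuity of this projector on its domain under the CRCQ alone.

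Second, take $I=\emptyset$ and $F=0$, and suppose that $\nabla_xf(\bar x,\bar u)$ has full column rank. The COC then holds trivially. The stationary points of $\sum_i(f_i(x,u)-b_i)^2/\mu_i$ do not change when $\mu$ is scaled. Under the CRCQ, for $(u,b)$ near $(\bar u,0)$, this least squares problem therefore has exactly one stationary point in $X$ for *every* positive weight vector, and that point is $\kappa$-Lipschitz in $(u,b)$.

Finally, an inequality that is inactive at $(\bar x,\bar u)$ adds to $L$ the $C^1$ term $\mu_i\nabla_xf_i/(b_i-f_i)$, which vanishes for $\mu_i=0$. Moving this term into $F$, and $(b_i,\mu_i)$ into $u$, extends Theorem 3 to such constraints.

## 6 Convergence of derivatives

Fiacco [5] estimates the sensitivity of the exact solution by differentiating the barrier solution. We show that under the CRCQ and the COC this gives the right limit almost everywhere, in whatever way the weights tend to zero. Write $x^*(p)=x(p,0)$.

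**Theorem 4** *Assume the CRCQ and the COC. There is a neighborhood $P_1\subset P$ of $\bar p$ with the following property. Let $\Omega\subset\mathbb R^r$ be open, and let $\pi:\Omega\to P_1$ be a Lipschitz map such that $(\pi(\tau),0)$ is feasible for each $\tau$. Then for almost every $\tau\in\Omega$,*
$$\nabla_px(p,\mu)\,\nabla\pi(\tau)\to\nabla(x^*\circ\pi)(\tau)$$
*as $(p,\mu)\to(\pi(\tau),0)$ through pairs with $\mu>0$ for which $x(p,\mu)$ exists.*

*Proof* Let $(p^0,0)$ be feasible, with $p^0=(u^0,b^0,q^0)$ close to $\bar p$. By (15), $x^0=x^*(p^0)$ is close to $\bar x$. We first check that $(x^0,u^0)$ can serve as a reference point for the map $F-q^0$ and those constraints $f_i-b_i^0$ that are active there.

The CRCQ clearly persists. By Lemma 1(b) and the finiteness of the number of index sets, a set $K$ that is supporting at the new point is supporting at the old one, provided that $P_1$ is small. By Lemma 1(a), at either point the determinant attached to $K$ equals the value there of
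$$\det\big[\nabla_x(\Pi_K(F-q))\,\Pi_K+\mathrm{Id}-\Pi_K\big].$$
This is a continuous function of $(x,p)$, so the COC persists as well.

For each $K$, let $\Omega_K$ be the relatively closed set of $\tau\in\Omega$ such that the equations
$$f_K(x,u)=b_K,\qquad\Pi_K(x,u)(F(x,u)-q)=0$$
hold at $(x,p)=(x^*(\pi(\tau)),\pi(\tau))$. By the theorems of Rademacher and Lebesgue, almost every $\tau$ is a point of differentiability of $\pi$ and $x^*\circ\pi$, and a density point of every $\Omega_K$ that contains it. Fix such a $\tau$ and a direction $\dot\tau$. Put
$$p^0=\pi(\tau),\qquad\dot p=\nabla\pi(\tau)\dot\tau,\qquad d^*=\nabla(x^*\circ\pi)(\tau)\dot\tau.$$
If $K$ is supporting at $p^0$, then $\tau\in\Omega_K$. This applies in particular to the set of all active indices. A function that is differentiable at a density point of its zero set has zero derivative there. Hence $d^*$ satisfies (9) at the new reference point.

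Now let $(p^k,\mu^k)\to(p^0,0)$ as in the statement, and put $x^k=x(p^k,\mu^k)$. By (16), $x^0$ is a solution for $T(\mu^k)$ with a parameter that tends to $p^0$. So $x^k\to x^0$ by (8). The vectors $\nabla_px(p^k,\mu^k)\dot p$ are bounded. Consider any subsequence along which they converge, say to $d$. Choose $\rho_k\downarrow0$ so fast that $\tilde x^k=x(p^k+\rho_k\dot p,\mu^k)$ exists and $(\tilde x^k-x^k)/\rho_k\to d$.

The constraints inactive at $(x^0,p^0)$ contribute to $L$ terms $\mu_i^k\nabla_xf_i/(b_i-f_i)$, which tend to zero in $C^1$ near that point. We absorb them into $q$, which changes neither its limit nor the limit of its difference quotients. For the active constraints, the values $f_i-b_i$ at both solutions tend to zero. By the examples in Section 3, the relevant parts of $T(\mu^k)$ are therefore $\epsilon_k$-stiff with $\epsilon_k\to0$. Proposition 1 gives $d=d^*$. □

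For $r=1$, the conclusion is a chain rule along curves of the kind that defines conservative Jacobians [3].

For another use, suppose that $S(u)\cap X\neq\emptyset$ for all $u$ in an open set $\Omega$ close to $\bar u$. For small $\mu>0$, relax the inequalities by taking $b_I=\mu_I$ and $b_J=0$. Then $u\mapsto x((u,b,0),\mu)$ is defined and $C^1$ on all of $\Omega$, even if no $S(u)$ has a strictly feasible point. By Theorems 3 and 4 and dominated convergence, it tends to the exact solution uniformly at the rate $O(\|\mu\|^{1/2})$, and in $W^{1,s}(\Omega)$ for each $1\le s<\infty$.

## 7 Path following

In this section $J=\emptyset$ and $F=\nabla_xf_0$ for a $C^2$ function $f_0$, and the CRCQ and the SSOSC hold. We show that the short-step bound of linear and convex programming [16,20] holds near the solution, although neither the objective nor the constraints need be convex.

We take $b=0$ and $q=0$, and all weights equal to one number $\mu>0$. We consider only parameters $u$ near $\bar u$ for which the inequalities are strictly feasible in $X$. Let $x_\mu$ be the solution given by Theorem 3, and let $x^*$ be the exact solution for the same $u$. Put
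$$s_i(x)=-f_i(x,u),\qquad\phi_\mu(x)=\frac{f_0(x,u)}\mu-\sum_{i\in I}\log s_i(x).$$
Let $\mathcal N(u,\mu)$ be the connected component containing $x_\mu$ of the set
$$\{x\in X\mid s(x)>0,\ \phi_\mu(x)<\phi_\mu(x_\mu)+10^{-4}\}.$$

An *adapted Newton step* for $\phi_\mu$ from $x$ is defined as follows. Choose a greedy basis $B$ for the slacks $s_i(x)$. Take one Newton step for minimizing $\phi_\mu\circ h_B(\cdot,u)$ from $\Phi_B(x,u)$, and map the result back by $h_B(\cdot,u)$. The last operation resembles the restoration step of the generalized reduced gradient method [1].

**Theorem 5** *Under the assumptions of this section, there is a constant $C$ such that the following holds for all $(u,\mu)$ sufficiently close to $(\bar u,0)$. Let*
$$\mu^+=\Big(1-\frac1{200\sqrt\ell}\Big)\mu.$$
*If $x\in\mathcal N(u,\mu)$, then $\|x-x^*\|\le C\sqrt\mu$, and every adapted Newton step for $\phi_{\mu^+}$ from $x$ is well defined and ends in $\mathcal N(u,\mu^+)$.*

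The proof rests on the next lemma. It says that on the scale of a Newton step, and in adapted coordinates, the program is arbitrarily close to a convex quadratic program with linear constraints. Call a basis $B$ *admissible* if $s_j(x_\mu)\le2s_i(x_\mu)$ for each $i$ and each $j\in B(i)$. Let $z_\mu=\Phi_B(x_\mu,u)$, and let $H$ be the Hessian of $\phi_\mu\circ h_B(\cdot,u)$ at $z_\mu$.

**Lemma 4** *There exists $c>0$ such that, for each $\eta>0$, the following hold whenever $(u,\mu)$ is sufficiently close to $(\bar u,0)$ and $B$ is admissible. We have $H\succeq(c/\mu)\mathrm{Id}$, and for $v\in\mathbb B$ the point $x(v)=h_B(z_\mu+H^{-1/2}v,u)$ is defined and lies in $X$. The functions*
$$\sigma_0(v)=f_0(x(v),u)/\mu,\qquad\sigma_i(v)=s_i(x(v))/s_i(x_\mu)\quad(i\in I)$$
*satisfy, for $v\in\mathbb B$ and $i\in I$,*
$$\|\nabla^2\sigma_0(v)-\nabla^2\sigma_0(0)\|\le\eta,\qquad\|\nabla^2\sigma_i(v)\|\le\eta,\qquad\sum_{j\in I}\nabla\sigma_j(0)\nabla\sigma_j(0)^T\preceq(1+\eta)\mathrm{Id}. \tag{18}$$

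*Proof* Put $g_0(z,u)=f_0(h_B(z,u),u)$. Derivatives of the $g_i$ are taken in $z$.

First consider a basis $B$ and a set $K$ that supports some $w\in\Lambda$ and contains $B(i)$ for each $i\in K$. By (5), the functions $g_i(\cdot,\bar u)$, $i\in K$, vanish near $0$ on the subspace $E=\{e\mid e_{B\cap K}=0\}$. On $E$, therefore, $g_0(\cdot,\bar u)$ agrees with the Lagrangian $f_0+\sum_iw_if_i$ composed with $h_B$. This Lagrangian has zero gradient at $\bar x$, and $\nabla_zh_B(0,\bar u)$ maps $E$ into $E_K$. So the SSOSC makes $\nabla^2g_0(0,\bar u)$ positive definite on $E$. It follows that there are $c,\tau>0$ with
$$\langle e,\nabla^2g_0(z,u)e\rangle+\tau\|e_{B\cap K}\|^2\ge c\|e\|^2 \tag{19}$$
for all $e\in\mathbb R^n$ and all $(z,u)$ near $(0,\bar u)$. There are finitely many such pairs $(B,K)$, so one choice of $c$ and $\tau$ serves them all.

Suppose that, with this $c$, the lemma fails for some $\eta$ along a sequence $(u,\mu)\to(\bar u,0)$. By (15) we have $x_\mu\to\bar x$. Write $s_i=s_i(x_\mu)\to0$, $w_i=\mu/s_i$ and $D_i=\mu/s_i^2$. Pass to a subsequence along which $B$ is fixed and each $D_i$ converges in $[0,\infty]$, and let $K=\{i\mid D_i\to\infty\}$.

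For $i\notin K$ we have $w_i=D_is_i\to0$, so $K$ is supporting by Lemma 1(b). Admissibility gives $D_j\ge D_i/4$ for $j\in B(i)$. Hence $B(i)\subset K$ for $i\in K$, and (19) applies.

With derivatives evaluated at $(z_\mu,u)$,
$$\mu H=\nabla^2g_0+\sum_iw_i\nabla^2g_i+G,\qquad G=\sum_iD_i\nabla g_i\nabla g_i^T.$$
Since $g_j=z_j$ for $j\in B$, we have $\langle e,Ge\rangle\ge\sum_{j\in B}D_je_j^2$. Together with (5) and admissibility, this gives for every $z\in Z$ and $i\in I$
$$|\langle e,\nabla^2g_i(z,u)e\rangle|\le C\sum_{j\in B(i)}e_j^2\le4C\,\frac{s_i^2}\mu\,\langle e,Ge\rangle. \tag{20}$$
Since $w_is_i^2/\mu=s_i\to0$, the quadratic form of $\sum_iw_i\nabla^2g_i$ is bounded in absolute value by $o(1)\langle e,Ge\rangle$. The same bound holds for $\tau\|e_{B\cap K}\|^2$, because $D_j\to\infty$ for $j\in K$. Thus (19) yields
$$\mu H\succeq c\,\mathrm{Id}+(1-o(1))\,G.$$

In particular $\|H^{-1/2}\|\le\sqrt{\mu/c}$, so eventually $x(v)$ is defined and lies in $X$ for all $v\in\mathbb B$. Also,
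$$\sum_i\nabla\sigma_i(0)\nabla\sigma_i(0)^T=\mu^{-1}H^{-1/2}GH^{-1/2}\preceq(1+o(1))\mathrm{Id}.$$
Combining this with (20) gives $\|\nabla^2\sigma_i(v)\|\le4Cs_i(1+o(1))\to0$ for $i\in I$. Finally, $\|\nabla^2\sigma_0(v)-\nabla^2\sigma_0(0)\|$ is at most $1/c$ times the oscillation of $\nabla^2g_0$ on a set shrinking to $(0,\bar u)$, and so tends to zero. All the assertions therefore hold far along the sequence, a contradiction. □

*Proof (of Theorem 5)* Let $\alpha=1/(200\sqrt\ell)$ and $V=0.02\,\mathbb B$. For an admissible basis, use the notation of Lemma 4 and put
$$c_i=-\nabla\sigma_i(0),\qquad\beta=-\sum_{i\in I}\log\sigma_i,\qquad\psi=\sigma_0+\beta,\qquad\psi^+=\psi-\alpha\beta.$$
Up to additive constants, $\psi(v)=\phi_\mu(x(v))$ and $\psi^+(v)=(1-\alpha)\phi_{\mu^+}(x(v))$. Moreover, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=\mathrm{Id}$. By (18), on $V$ we have
$$\sigma_i(v)=1-\langle c_i,v\rangle+O(\eta),\qquad\nabla^2\beta(v)=\sum_i\frac{c_ic_i^T}{(1-\langle c_i,v\rangle)^2}+O(\eta),$$
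with constants that depend only on $\ell$. Also $\|\nabla\beta(0)\|=\|\sum_ic_i\|\le\sqrt{\ell(1+\eta)}$. Since $0.98^{-2}<1.042$ and $\alpha\le0.005$, we can fix $\eta$ so small that on $V$
$$|\sigma_i-1|\le0.03\ \ (i\in I),\qquad\|\nabla^2\psi-\mathrm{Id}\|\le0.05,\qquad\|\nabla^2\psi^+-\mathrm{Id}\|\le0.05, \tag{21}$$
and $\|\nabla\psi^+(0)\|\le0.0051$.

On the boundary of $V$ we have $\psi-\psi(0)\ge0.475\,(0.02)^2>10^{-4}$. Since $\mathcal N(u,\mu)$ is connected, it lies in $x(V)$, and this holds for every admissible basis. Apply this first to a greedy basis for $s(x_\mu)$. It shows that each $x\in\mathcal N(u,\mu)$ satisfies $\|x-x_\mu\|\le C\sqrt\mu$, and (15) then bounds $\|x-x^*\|$ as claimed. It also shows that the slacks at $x$ are within three percent of those at $x_\mu$. By (6), every greedy basis for $s(x)$ is therefore admissible.

Now work in the basis used by the step, and write $x=x(v)$ with $v\in V$. By (21), the minimizer $v^+$ of $\psi^+$ over $V$ satisfies $\|v^+\|\le0.0051/0.95<0.006$. It is thus a stationary point, and uniqueness in Theorem 3 gives $x(v^+)=x_{\mu^+}$.

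Newton's method is invariant under affine changes of variable and under scaling of the function. So the step leads to $x(v')$, where $v'=v-\nabla^2\psi^+(v)^{-1}\nabla\psi^+(v)$. By (21),
$$\|v'-v^+\|\le\frac{0.1}{0.95}\,\|v-v^+\|<0.003.$$
The segment from $v^+$ to $v'$ lies in $V$. Along its image, $\phi_{\mu^+}$ exceeds $\phi_{\mu^+}(x_{\mu^+})$ by at most $0.525\,(0.003)^2/(1-\alpha)<10^{-4}$. Hence $x(v')\in\mathcal N(u,\mu^+)$. □

By Theorem 5, $\lceil200\sqrt\ell\,\log(\mu_0/\mu)\rceil$ steps reduce a sufficiently small barrier parameter $\mu_0$ to $\mu$ or below. This count does not depend on $u$, on the size of the multipliers, or on the thickness of $S(u)$.

The result is local. It assumes a starting point in $\mathcal N(u,\mu_0)$, and each step evaluates $h_B$, which means solving a square nonlinear system with a uniformly invertible Jacobian. It thus differs in kind from the bounds of [8,14], which concern approximate stationary points of more general nonconvex programs; the method of [14] also rebuilds its coordinates as the iterates move.
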